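# The Memory Cost of Importance-Aware Retrieval from Random Corpora Under Token Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much importance-aware encoding can gain when a query is sent to a large random corpus over a channel that erases tokens with probability $\epsilon$. The $n$ documents have independent, bounded, uniformly nondegenerate discrete term weights, and scores are additive. The vocabulary has size $n^{\Theta(1)}$. The query consists of $L$ i.i.d. tokens, independent of the corpus, with $\ln n\ll L\le n^{o(1)}$. The transmitter holds an arbitrary summary of the corpus, whose size is a fraction $\beta$ of the corpus entropy.

For Zipf exponents below one, the optimal probability of correct retrieval tends to one at rates below $1-\epsilon$. At higher rates it tends to exactly $\beta$, provided that a large enough multiple of $\ln n$ tokens can be sent. Thus, unless the channel can carry the whole query, nothing beats storing a fraction $\beta$ of the documents at the transmitter. For repetition codes, optimized over all importance scores and receivers, the same transition occurs at rate $\ln(1/\epsilon)/\ln\ln n$. The law fails at Zipf exponent one with polynomially many stop words. There, for $L\ge(\ln n)^{20}$, unrestricted codes can save a power of $L$ in memory, but no superpolynomial factor.

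**Index Terms:** Information retrieval, semantic communication, erasure channel, converse bounds, side information.

## I. Introduction

In remote retrieval, a query crosses an unreliable link and a server returns the best matching document. Only the identity of that document matters, and it takes far fewer bits to describe than the query. It is therefore natural to protect the tokens that decide the answer and to neglect the others. But which tokens decide the answer depends on the corpus, and the corpus is at the other end of the link.

In this paper, we ask how much the transmitter must know about the corpus before this strategy pays off. We allow it an arbitrary summary of limited size, such as a table of inverse document frequencies (IDF), a quantized index, or a trained importance model. We then optimize over summaries, encoders and receivers.

The question belongs to semantic communication, where importance scores are widely used to allocate protection [3], [4]. Rate-distortion limits have been studied for prompt compression with a given language model [5]. There are also worst-case space lower bounds for sketches that answer nearest-neighbor queries on their own [6], [7]. Those bounds do not apply here. Our summary only has to guide an encoder, and the receiver holds the entire corpus.

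The closest work is that of Ghasvarianjahromi, Barr, Yakimenka and Kliewer [1], which extends the two-document analysis of [2]. They repeat query tokens according to their importance and approximate the score margins by a Gaussian vector. From this they derive Bonferroni and Šidák estimates of the error probability. Their results evaluate a given allocation for a fixed number of documents. They do not bound what a better importance score, code or receiver could achieve.

We prove such a bound for a version of the independent-coordinate ensemble of [1, Lemma 3], under the conditions listed in the abstract and made precise in Assumption 1. For Zipf exponents below one, the bound is attained. The table gives the limit of the optimal success probability, where the rate is the number of query tokens per channel use.

| Code class | Critical rate | Below it | Above it (with at least $C\ln n$ channel uses) |
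|---|---|---|---|
| Unrestricted | $1-\epsilon$ | $1$ | $\beta$ |
| Repetition | $\ln(1/\epsilon)/\ln\ln n$ | $1$ | $\beta$ |

For example, suppose that the summary has half the entropy of the corpus and the channel can carry 99% of the query. The best success probability tends to $1/2$, which $O(\ln n)$ channel uses already achieve. In the same ensemble, the error probability of the TF-IDF scheme of [1] tends to one at every fixed rate. We also construct a code showing that the linear law fails at Zipf exponent one.

The main step turns any successful scheme above the critical rate into a short list of candidate documents. The list is computed from the query, the summary and a small random sample of the corpus. We then show that such a list reveals almost every entry of each document that it often gets right.

Several tools are borrowed. Lemma 1 adapts the block argument of Peres [8], together with a maximal inequality as used by Kane [9]. Lemma 3 is a single-coordinate version of the density-restoring partition in [10]. Lemma 4 uses Wiener's classical way of detecting an atom from a characteristic function. The packing step in Lemma 5 is of Johnson-bound type.

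Section II states the problem, and Section III relates it to the system of [1]. Section IV gives the converse, the matching schemes and the results for Zipf queries. Section V concludes. The lemmas are proved in the appendices.

## II. Problem Statement

### A. Notation & Terminology

Entropies are in nats, $[m]=\{1,\dots,m\}$, and $\mathrm i=\sqrt{-1}$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. An event holds *with high probability* (w.h.p.) if its probability tends to one. Asymptotic inequalities are asserted for all sufficiently large $n$. Ties in an $\arg\max$ go to the smallest index.

### B. System Model

The vocabulary, after stop-word removal, is $[N]$. The corpus is a random $n\times N$ matrix $X$ with independent entries. The entry $X_{j,i}$ is the weight of token $i$ in document $j$, and its law $F_i$ may depend on the token. We write $X_j$ for row $j$ and $H_i$ for the entropy of $F_i$, so that $H(X)=n\sum_iH_i$.

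The query $q=(w_1,\dots,w_L)$ is independent of $X$. Its tokens are i.i.d. with law $\pi$, and $\mu=\pi^L$ denotes the law of $q$. The scores and the ground-truth document are
$$
S_j(q)=\sum_{t=1}^L X_{j,w_t},\qquad k=\arg\max_j S_j(q).
$$

A *scheme* with memory $s$ and $B$ channel uses operates as follows.

1. Before the query is drawn, the transmitter stores a summary $W=W(X)$ that takes at most $e^s$ values.
2. The encoder maps $(W,q)$ to $B$ symbols from $[N]$. Each slot is erased independently with probability $\epsilon$. We call the erasure pattern $E$.
3. The receiver sees $X$, $E$ and the surviving symbols, and outputs $\hat k$.

The rate is $R=L/B$. The success probability $P_c=\Pr(\hat k=k)$ is averaged over the corpus, the query and the channel. Both terminals know $\pi$ and all the $F_i$, and computation is unrestricted. Shared randomness can be fixed at its best value, so we may assume that schemes are deterministic.

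## III. Analysis

### A. Adaptive Repetition

A *repetition code* chooses integers $r_t=r_t(W,q)\ge0$ with $\sum_tr_t\le B$. It sends $r_t$ consecutive copies of $w_t$, in the order of the query, and leaves any remaining slots empty. Both allocation rules of [1] have this form. In our converse, the receiver is also told $(r_t)$ for free. Our constructions do not need this information.

### B. TF-IDF-Based Retrieval

The distance used in [1] is
$$
\sum_{i\in\mathcal S_q}\zeta_i^2\,(v_{q,i}-v_{d_j,i})^2,
$$
where $\mathcal S_q$ is the query support, $\zeta_i$ is the IDF weight, and the $v$'s are term frequencies.

Consider the following *count ensemble*. Let $v_{d_j,i}=c_{j,i}/L_{\rm doc}$ with $L_{\rm doc}=n^{\Omega(1)}$. The counts $c_{j,i}$ are independent, uniformly bounded nonnegative integers, with laws depending only on $i$. Each law has an atom at zero and at least one other atom, and all atom masses are bounded below by a constant.

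If the query tokens are distinct, then $v_{q,i}=1/L$ on $\mathcal S_q$. Minimizing the distance is then the same as maximizing $S_j(q)$ with
$$
X_{j,i}=\zeta_i^2\left(2c_{j,i}-c_{j,i}^2L/L_{\rm doc}\right). \tag{1}
$$
With the population weights $\zeta_i=-\ln\Pr(c_{j,i}>0)$, this is an instance of our model.

The system in [1] differs in two details. It uses empirical IDF weights, and it gives $\mathcal S_q$ to the receiver. We cannot give $\mathcal S_q$ to an arbitrary receiver, because for distinct tokens it determines all the scores. Corollary 1 shows that neither detail changes the conclusion for the receiver used in [1].

## IV. Theoretical Results

### A. Preliminaries

**Assumption 1 (Asymptotic framework).** The constants $\epsilon\in(0,1)$ and $A\ge2$ are fixed, and $n\to\infty$. All other parameters may depend on $n$, subject to the following conditions.

- **(A1)** $L/\ln n\to\infty$ and $L=n^{o(1)}$.
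- **(A2)** $n^{-A}\le\pi_i\le n^{-1/A}$ for every $i$.
- **(A3)** Each $F_i$ consists of at least two atoms in $[-A,A]$. The atoms are at least $1/A$ apart, and each has mass at least $1/A$.

It follows that $n^{1/A}\le N\le n^A$, that $H_i=\Theta(1)$, and that the query tokens are distinct w.h.p. Under (A1), the weights (1) satisfy (A3) for a suitable $A$.

**Lemma 1 (Stability of the top document).**

(a) *Let $Z_{j,b}$, for $j\in[n]$ and $b\in[m]$, be independent real variables whose laws depend only on $b$. Let $z_j$ be constants. Put $J=\arg\max_j(z_j+\sum_bZ_{j,b})$, and let $J_b$ be the maximizer when term $b$ is omitted. Then*
$$
\frac1m\sum_{b=1}^m\Pr(J\ne J_b)\le\sqrt{\frac{8\ln n}{m}}.
$$

(b) *Under Assumption 1, consider an i.i.d. query of length $L'\le L$ with $L'/\ln n\to\infty$. W.h.p. its best score exceeds all other scores by at least $1/A$.*

*Proof:* See Appendix A. ∎

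We next normalize the scores. Let
$$
\Lambda_i(\lambda)=\ln\mathbb E e^{\lambda X_{1,i}},\qquad D_i(\lambda)=\lambda\Lambda_i'(\lambda)-\Lambda_i(\lambda).
$$
By (A3), $\Lambda_i''=\Theta(1)$ uniformly on $[0,1]$, so $D_i(\lambda)=\Theta(\lambda^2)$ there. Fix $\lambda>0$ by
$$
L\sum_i\pi_iD_i(\lambda)=\ln n,\qquad\text{so that}\qquad \lambda^2=\Theta\!\left(\frac{\ln n}{L}\right)\to0. \tag{2}
$$
For a possible row $x$, define
$$
y_i(x)=\lambda x_i-\Lambda_i(\lambda),\qquad Y_x(q)=\sum_ty_{w_t}(x),\qquad Y_j=Y_{X_j}.
$$
The $Y_j$ rank the documents in the same order as the $S_j$. Moreover,
$$
|y_i(x)|\le2A\lambda,\qquad \mathbb Ee^{y_i(X_j)}=1,\qquad \mathbb Ee^{2y_i(X_j)}\le e^{C\lambda^2}\le 2. \tag{3}
$$

Put $u=4\ln\ln n$. Call $q$ *regular* for $X$ if its tokens are distinct, its best document is unique, and $|Y_k(q)-\ln n|\le u$. Let
$$
p_j(X)=\mu\{q:\ q\text{ is regular and }k=j\}.
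$$

**Lemma 2 (Score and identity of the winner).** *Under Assumption 1, the query is regular w.h.p., and $\mathbb E\sum_j|p_j(X)-1/n|\to0$.*

*Proof:* See Appendix B. ∎

### B. Converse Bound

We consider sequences of schemes that satisfy one of two conditions.

- **(C1)** The code is unrestricted, and $\displaystyle\limsup\frac{(1-\epsilon)B\ln N}{L\,H(\pi)}<1$.
- **(C2)** The code is a repetition code, and $\displaystyle\frac{\epsilon^{B/L}\ln n}{(\ln\ln n)^2}\to\infty$.

The first lemma locates the uncertainty that remains at the receiver.

**Lemma 3 (Cells of confusable queries).** *Under Assumption 1 and (C1) or (C2), there are a constant $c_1>0$ and numbers $f_n$ with $\lambda^2f_n/u^2\to\infty$ such that the following holds. For every value of $(W,E)$ there is a family of disjoint sets of queries, called cells, and $q$ lies in a cell w.h.p. Each cell $\mathcal C$ has a set $T$ of at least $f_n$ positions such that:*

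1. *every query in $\mathcal C$ has distinct tokens;*
2. *all queries in $\mathcal C$ agree outside $T$ and give the receiver the same observation;*
3. *$\mu(w_t=i\mid\mathcal C)\le n^{-c_1}$ for all $t\in T$ and $i\in[N]$.*

*Proof:* See Appendix C. ∎

Fix $\gamma\in(0,1)$. Let $\Gamma\subseteq[n]\times[N]$ contain each pair independently with probability $\gamma$, and let $X_\Gamma$ be the corresponding entries of $X$. Let $\Omega$ be auxiliary randomness that includes $\Gamma$ and is independent of $(X,q)$. A *$\gamma$-assisted list* is a set $\mathcal L$ of at most
$$
M=\lceil L\ln^2n\rceil
$$
documents, computed from $q$ and $V=(W,X_\Gamma,\Omega)$.

The next lemma removes the receiver. A document that wins on a constant fraction of a cell has an unusually concentrated score on that cell. Few documents can behave in this way, and the sample $X_\Gamma$ suffices to find them.

**Lemma 4 (Reduction to a list).** *Suppose that Assumption 1 and (C1) or (C2) hold. Let the receiver output $K$ documents, with $K$ fixed, and let $P_c$ be the probability that $k$ is among them. For any fixed $\gamma,\delta\in(0,1)$, there is a $\gamma$-assisted list with*
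$$
\Pr(q\text{ regular},\ k\in\mathcal L)\ge P_c-K\delta-o(1).
$$

*Proof:* See Appendix D. ∎

Define the entropy per document of the essential vocabulary by
$$
H^{(\eta)}=\min\Big\{\sum_{i\in U}H_i:\ U\subseteq[N],\ \pi(U)\ge1-\eta\Big\}.
$$

**Lemma 5 (Lists require memory).** *Under Assumption 1, let $\eta=\eta_n\le1/2$ satisfy $\eta\ln n/\ln L\to\infty$. Every $\gamma$-assisted list satisfies*
$$
\Pr(q\text{ regular},\ k\in\mathcal L)\le\frac{s}{(1-\gamma)\,nH^{(\eta)}}+o(1).
$$

*Proof:* See Appendix E. ∎

**Theorem 1 (Memory converse).** *Suppose that Assumption 1 and (C1) or (C2) hold. For every $\eta=\eta_n\le1/2$ with $\eta\ln n/\ln L\to\infty$,*
$$
P_c\le\frac{s}{nH^{(\eta)}}+o(1). \tag{4}
$$
*The same bound holds for Top-$K$ retrieval with any fixed $K$.*

*Proof:* Let $x=s/(nH^{(\eta)})$. The bound is trivial when $x\ge1$. Otherwise, Lemmas 4 and 5 give
$$
P_c\le x+\frac{\gamma}{1-\gamma}+K\delta+o(1).
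$$
The constants $\gamma$ and $\delta$ can be taken arbitrarily small. ∎

**Corollary 1.** *In the count ensemble of Section III-B, under (A1) and (A2), the TF-IDF scheme of [1] has error probability tending to one for every fixed design rate $R$ and every fixed $\epsilon\in(0,1)$.*

*Proof:* For distinct tokens, that scheme repeats each token $\lceil1/R\rceil$ times. Under this uniform rule, the surviving tokens form an i.i.d. query whose length is $\Theta(L)$ w.h.p.

By Hoeffding's inequality, w.h.p. all empirical IDF weights are within $n^{-1/3}$ of their population values. This changes every score by $o(1)$ on the scale (1). The erased coordinates of $\mathcal S_q$ contribute $O(L^2/L_{\rm doc})=o(1)$ on the same scale.

Apply Lemma 1(b) to the full query and to the surviving query. W.h.p. these perturbations change neither the ground truth nor the decision. Theorem 1 now applies with (C2), $s=0$ and $\eta=1/2$. ∎

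### C. Matching Schemes

Let $B_0=\lceil3A\ln n/(1-\epsilon)\rceil$.

**Theorem 2 (Achievability).** *Under Assumption 1, the following hold.*

(a) *If $\liminf s/H(X)\ge\beta$ with $\beta\in[0,1]$, and $B\ge B_0$, then a repetition code with $r_t\in\{0,1\}$ achieves $P_c\ge\beta-o(1)$.*

(b) *With $s=0$, repeating every token $r$ times achieves $P_c\ge1-4\sqrt{\epsilon^r\ln n}-o(1)$.*

(c) *If $\liminf(1-\epsilon)B\ln N/(LH(\pi))>1$, then an unrestricted code with $s=0$ achieves $P_c\to1$.*

*Proof:* In (a) and (b), the receiver maximizes the score of the surviving tokens, counting each once. We condition on a query with distinct tokens.

(a) We may assume $\beta>0$. Fix $\beta'\in(0,\beta)$. Typical-set coding stores the first $\lfloor\beta'n\rfloor$ rows, with failure probability $o(1)$.

For each row $j$, let $T_j$ be the first $B_0$ positions $t$ at which $X_{j,w_t}$ is the largest atom of $F_{w_t}$. Since $B_0=o(L)$, all these sets exist except with probability at most $ne^{-cL}\to0$. The transmitter finds its best stored row $j^*$ and sends the tokens in $T_{j^*}$.

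Fix $j'\ne j$, and suppose that $T_j$ is sent. Row $j'$ can match the score of row $j$ only by taking the largest atom on every surviving token. This has probability at most
$$
\big(1-(1-\epsilon)/A\big)^{B_0}\le n^{-3}.
$$
By a union bound over pairs, the receiver outputs $j^*$ w.h.p. By Lemma 2, the winner is stored with probability $\beta'-o(1)$. Now let $\beta'\uparrow\beta$.

(b) Put $\theta=\epsilon^r$ and $m=\lfloor1/\theta\rfloor\ge1/(2\theta)$. Assign the positions independently to blocks $1,\dots,m$, with probability $\theta$ each, and otherwise to block $0$. Each block $b\ge1$ is distributed as the set of lost positions.

Condition on the assignment and on the entries in block $0$. Lemma 1(a), applied to the block sums, bounds the error by $\sqrt{8\ln n/m}\le4\sqrt{\theta\ln n}$.

(c) By Chebyshev's inequality, $q$ lies w.h.p. in a fixed set of at most $\exp(LH(\pi)+o(L\ln n))$ queries. Give these queries independent uniform codewords. W.h.p. $B'=(1-\epsilon-o(1))B$ symbols survive, and a wrong codeword agrees on all of them with probability $N^{-B'}$. A union bound shows that the receiver recovers $q$ w.h.p. ∎

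### D. Zipf Queries

In this subsection, (A1) and (A3) hold, $N=n^{\Theta(1)}$, and
$$
\pi_i\propto(i+l_s)^{-\alpha},\qquad i\in[N],
$$
where $l_s$ is the number of removed stop words. In both theorems below, (A2) holds once $A$ is large enough. Let $P^*$ and $P^*_{\rm rep}$ be the optimal success probabilities over all schemes and over repetition codes, respectively.

**Theorem 3 (Exact law for $\alpha<1$).** *Fix $\alpha\in[0,1)$, and let $0\le l_s\le N$. Suppose that $s/H(X)\to\beta\in[0,1]$ and $B\ge B_0$. Then*
$$
P^*\to\begin{cases}1,&\limsup R<1-\epsilon,\\ \beta,&\liminf R>1-\epsilon,\end{cases}
\qquad
P^*_{\rm rep}\to\begin{cases}1,&\limsup R\ln\ln n<\ln(1/\epsilon),\\ \beta,&\liminf R\ln\ln n>\ln(1/\epsilon).\end{cases}
$$

*Proof:* We have $c/N\le\pi_i\le Ci^{-\alpha}N^{\alpha-1}$. The upper bound gives $H(\pi)=\ln N-O(1)$.

The lower bound shows that a set of mass at most $\eta$ contains $O(\eta N)$ tokens. With $\eta=\sqrt{\ln L/\ln n}$, we therefore get $nH^{(\eta)}=(1-o(1))H(X)$.

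Finally, $\epsilon^{1/R}=(\ln n)^{-\ln(1/\epsilon)/(R\ln\ln n)}$. Above the critical rates, apply Theorems 1 and 2(a). Below them, apply Theorem 2(c), or Theorem 2(b) with $r=\lfloor1/R\rfloor$. ∎

At $\alpha=1$, most of the vocabulary carries a vanishing share of the query mass. This permits a saving in memory, but only one that is polynomial in the query length.

**Theorem 4 (The exponent $\alpha=1$).** *Let $\alpha=1$ and $l_s=\lceil N^a\rceil$, with $a\in(0,1)$ fixed.*

(a) *If $s\le H(X)L^{-\nu_n}$ with $\nu_n\to\infty$, then $P_c\to0$ under (C1) or (C2).*

(b) *If $L\ge(\ln n)^{20}$, there are a constant $c_0>0$ and unrestricted codes with*
$$
s=O\big(H(X)L^{-c_0}\big),\qquad B=O\!\left(\frac{L\ln L}{\ln n}\right)=o(L),\qquad P_c\to1.
$$

*Proof:* The normalizing constant of $\pi$ is $\Theta(\ln n)$ and is at most $\ln N$.

(a) Take $\eta=\min\{\sqrt{\nu_n},\sqrt{\ln n/\ln L}\}\cdot\ln L/\ln n$. It tends to zero and is admissible in Theorem 1. Since $\pi$ is decreasing, $\pi(U)\ge1-\eta$ implies
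$$
\ln\frac{N+l_s+1}{|U|+l_s+1}\le\sum_{i=|U|+1}^N\frac1{i+l_s}\le\eta\ln N.
$$
Hence $|U|\ge N^{1-\eta}/2$. The ratio in (4) is $O(N^\eta L^{-\nu_n})=O(L^{A\sqrt{\nu_n}-\nu_n})$, which tends to zero.

(b) Store the columns $i\le NL^{-c_0}$. The other tokens have total mass at most $Cc_0\ln L/\ln n$. So w.h.p. the query has distinct tokens, of which at most $2Cc_0L\ln L/\ln n$ are unstored. Here $C$ does not depend on $c_0$. Condition on such a query.

Write $Y_j=Y_j'+Y_j''$ for the stored and unstored parts. By (2) and (3), a small enough $c_0$ gives $\mathbb Ee^{Y_j+Y_j''}\le L^{1/4}$. Markov's inequality yields
$$
\Pr\big(\exists j:\ Y_j\ge\ln n-u,\ Y_j''\ge\tfrac12\ln L\big)\le e^uL^{-1/4}\to0.
$$
By Lemma 2, the winner therefore lies w.h.p. in the set
$$
\{j:\ Y_j'\ge\ln n-u-\tfrac12\ln L\},
$$
which the transmitter can compute. Its expected size is at most $e^u\sqrt L\le L^{0.7}$, so w.h.p. its size is at most $L^{0.8}$.

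The transmitter sends three things: the indices in this set, the stored parts of their scores $S_j$ to within $1/(3A)$, and the unstored tokens. A random code, as in Theorem 2(c), conveys them in $O(L^{0.8}+L\ln L/\ln n)=O(L\ln L/\ln n)$ channel uses. The receiver completes the scores of the candidates. By Lemma 1(b), the best candidate is $k$ w.h.p. ∎

## V. Conclusion

For the random corpora studied here and Zipf exponents below one, choosing tokens by importance is powerful only to the extent that the transmitter has stored the corpus. With the whole corpus, $O(\ln n)$ selected tokens suffice. With a vanishing fraction of it, no importance score improves the first-order rate of uniform repetition, and no code improves the first-order rate of sending the entire query.

The results are asymptotic. They do not cover very sparse documents, nonlinear embeddings, or queries generated from a relevant document. In particular, they do not contradict the finite-size gains reported in [1].

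## Appendix A: Proof of Lemma 1

(a) Write $Z_{j,b}=Q_b(U_{j,b})$, where $Q_b$ is nondecreasing and the $U_{j,b}$ are independent and uniform on $[0,1]$. Since $J_b$ does not depend on column $b$, we have $\mathbb EU_{J_b,b}=1/2$.

Condition on the other columns, which fixes $J_b$. Condition also on $U_{j,b}$ for all $j\ne J_b$. This fixes the best competitor $j^*$ of $J_b$ under the full score.

The event $\{J=j^*\}$ is then a lower interval of values of $U_{J_b,b}$, say of length $a$. On this event $Z_{j^*,b}>Z_{J_b,b}$, so $a\le U_{j^*,b}$. The conditional mean of $U_{J,b}-U_{J_b,b}$ is
$$
a\,(U_{j^*,b}-a/2)\ge aU_{j^*,b}/2.
$$
Consequently,
$$
\mathbb EU_{J,b}-\tfrac12\ \ge\ \tfrac12\mathbb E\big[U_{J,b}\mathbf 1\{J\ne J_b\}\big]\ \ge\ \tfrac14\Pr(J\ne J_b).
$$
The last step holds because, given the other columns, $\mathbf 1\{J=j\}$ is nondecreasing in $U_{j,b}$ for each $j\ne J_b$.

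Sum over $b$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$
\sum_b\Pr(J\ne J_b)\le4\,\mathbb E\max_j\sum_b\big(U_{j,b}-\tfrac12\big)\le4\sqrt{\tfrac12m\ln n}.
$$

(b) Append one more i.i.d. token. All $L'+1$ tokens are distinct w.h.p.

Suppose that, before this addition, some competitor trails the leader by less than $1/A$. With probability at least $A^{-2}$, the new column gives the competitor its largest atom and the leader its smallest. The winner then changes.

By (a) and the exchangeability of the tokens, a gap below $1/A$ thus has probability at most $A^2\sqrt{8\ln n/(L'+1)}+o(1)$, which tends to zero. ∎

## Appendix B: Proof of Lemma 2

*Regularity.* Uniqueness of the winner follows from Lemma 1(b).

The sum $m(q)=\sum_tD_{w_t}(\lambda)$ has mean $\ln n$ and variance $O(L\lambda^4)=o(\ln n)$. So w.h.p. the tokens are distinct and $|m(q)-\ln n|\le\sqrt{\ln n}$. Fix such a query. Since $\mathbb Ee^{Y_j}=1$, we have
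$$
\Pr\big(\max_jY_j>\ln n+u\big)\le e^{-u}.
$$

For the other direction, tilt the law of $X_1$ by the density $e^{Y_1}$. Under the tilted law, $Y_1$ is a sum of independent terms of size $O(\lambda)$. Its mean is $m(q)$ and its variance is $\Theta(\ln n)$.

The Berry–Esseen theorem [11, Ch. XVI] bounds the error in the normal approximation of its distribution function. The bound is an absolute constant times the sum of the third absolute central moments, divided by the variance to the power $3/2$. Here that is $O(L^{-1/2})$.

The interval $[\ln n-u,\ \ln n-u/2]$ lies within $O(1)$ standard deviations of the mean. Its tilted probability is therefore at least
$$
cu/\sqrt{\ln n}-C/\sqrt L\ \ge\ 1/\sqrt{\ln n}.
$$
Undoing the tilt gives $\Pr(Y_1\ge\ln n-u)\ge(\ln n)^{3/2}/n$. The rows are independent, so $\max_jY_j\ge\ln n-u$ w.h.p.

*Winning probabilities.* By symmetry, $\mathbb Ep_j=(1-o(1))/n$. The second moment $\mathbb Ep_j^2$ is the probability that two independent queries $q,q'$ are both regular with winner $j$.

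Let $O$ count the positions of $q'$ whose token occurs in $q$. Given two queries with $O=0$, the two events are independent, and each has probability at most $1/n$. Given any two queries, each with distinct tokens, (3) bounds the joint probability by
$$
e^{2u}n^{-2}\,\mathbb Ee^{Y_j(q)+Y_j(q')}\le e^{2u}n^{-2}\,2^O.
$$
Furthermore,
$$
\mathbb E\big[2^O\mathbf 1\{O\ge1\}\big]\le2\big((1+Ln^{-1/A})^L-1\big)=o(e^{-2u}).
$$
Thus $\mathbb Ep_j^2\le(1+o(1))/n^2$, and so $\mathbb E(np_j-1)^2\to0$. The claim follows from the Cauchy–Schwarz inequality. ∎

## Appendix C: Proof of Lemma 3

For fixed $(W,E)$, the receiver's observation partitions the queries into fibers. Let $\Phi$ be the fiber containing $q$.

Under (C1), call all $L$ positions *open*. Under (C2), call a position open if no copy of its token arrived. In both cases, the fiber determines the open positions, and its queries agree at all other positions. Let $m$ be the number of open positions.

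We first show that, for some constant $c_1>0$, w.h.p.
$$
m\ge m_n\qquad\text{and}\qquad\mu(q\mid\Phi)\le n^{-3c_1m}. \tag{5}
$$
Here $m_n=L$ under (C1). Under (C2), $m_n=\theta L/2$ with $\theta=\epsilon^{B/L}$.

*Case (C1).* We have $B=O(L)$, so w.h.p. the number of surviving slots is $B'\le(1-\epsilon)B+o(L)$. There are at most $N^{B'}$ fibers. Hence $\mu(\Phi)\ge N^{-B'}/n$ except with probability $1/n$.

By Chebyshev's inequality, w.h.p. $\mu(q)\le\exp(-LH(\pi)+o(L\ln n))$. Since $H(\pi)\ge(\ln n)/A$, condition (C1) gives (5).

*Case (C2).* Given $(W,q)$, the positions are open independently, with probabilities $\epsilon^{r_t}$. By convexity, $\sum_t\epsilon^{r_t}\ge\theta L\to\infty$. Hence $m\ge m_n$ w.h.p.

Let $\rho(\Phi)$ be the product of the probabilities of the tokens at the positions that are not open. There are at most $2^{B+L}$ vectors $(r_t)$, so $\sum_\Phi\rho(\Phi)\le2^{B+L}$. Except with probability $1/n$, we therefore have $\mu(\Phi)\ge\rho(\Phi)2^{-B-L}/n$, and then
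$$
\mu(q\mid\Phi)\le n\,2^{B+L}\,n^{-m/A}.
$$
By (C2), $B=O(L\ln\ln n)$, whereas $m_n\ln n\gg L(\ln\ln n)^2$. This gives (5) with $c_1=1/(4A)$.

*Partition.* Take a fiber with $m\ge m_n$. Let $\mathcal R$ consist of its queries that have distinct tokens and satisfy (5). While $\mu(\mathcal R\mid\Phi)>n^{-c_1}$, do the following.

1. Set $\mathcal C=\mathcal R$, and let $T$ be the set of open positions.
2. While some $t\in T$ and some $i$ have $\mu(w_t=i\mid\mathcal C)>n^{-c_1}$, replace $\mathcal C$ by $\mathcal C\cap\{w_t=i\}$ and delete $t$ from $T$.
3. Output $\mathcal C$ as a cell, and remove it from $\mathcal R$.

The cells have properties 1–3, and they contain $q$ w.h.p. Each cell satisfies
$$
n^{-c_1(m+1)}\le\mu(\mathcal C\mid\Phi)\le N^{|T|}n^{-3c_1m}.
$$
Since $N\le n^A$, it follows that $|T|\ge f_n:=c_1m_n/A$. Finally, (2) shows that $\lambda^2f_n/u^2\to\infty$ in both cases. ∎

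## Appendix D: Proof of Lemma 4

*Step 1: Dominant documents.* Fix $(X,E)$. Call $j$ *dominant* in a cell $\mathcal C$ if
$$
\mu(q\text{ regular},\ k=j\mid\mathcal C)\ge\delta.
$$
The receiver outputs the same $K$ documents throughout a cell. Regular queries whose winner is not dominant therefore contribute at most $K\delta$ to its success probability. So, with probability at least $P_c-K\delta-o(1)$, the query is regular, lies in a cell, and has a dominant winner.

*Step 2: A large Fourier coefficient.* Let $h_0=\lceil8/\delta\rceil$, and choose $\omega_0>0$ with $\exp(-\omega_0^2/(4A^4))=\delta/4$. We use the fixed set of frequencies $\mathcal F=\{h\omega_0:h\in[h_0]\}$.

For a cell with $|T|=f$, put
$$
Z_j=\frac1{\lambda\sqrt f}\sum_{t\in T}y_{w_t}(X_j),\qquad \varphi_j(\omega)=\mathbb E_{q\sim\mu(\cdot\mid\mathcal C)}\,e^{\mathrm i\omega Z_j}.
$$
The tokens outside $T$ are fixed. Thus, if $j$ is dominant, then with conditional probability at least $\delta$ the variable $Z_j$ lies within $u/(\lambda\sqrt f)=o(1)$ of some number $z$. It follows that
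$$
\delta-o(1)\le\mathbb E\Big|\frac1{h_0}\sum_{h=1}^{h_0}e^{\mathrm ih\omega_0(Z_j-z)}\Big|^2\le\frac1{h_0}+\max_{\omega\in\mathcal F}|\varphi_j(\omega)|.
$$
Every dominant document therefore has $|\varphi_j(\omega)|\ge3\delta/4$ for some $\omega\in\mathcal F$.

*Step 3: The list.* For $\omega\in\mathcal F$, define
$$
z_{j,i}=\exp\!\Big(\frac{\mathrm i\omega y_i(X_j)}{\lambda\sqrt f}\Big),\qquad g_{j,i}=1+\frac{\mathbf 1\{(j,i)\in\Gamma\}}{\gamma}\,(z_{j,i}-1).
$$
The number $g_{j,i}$ can be computed from the sampled entries, and its mean over $\Gamma$ is $z_{j,i}$.

For $|z|=1$ and real $b$, we have $|1+b(z-1)|^2=1+(b^2-b)|z-1|^2$. By (3),
$$
|g_{j,i}|^2\le1+\frac{4A^2\omega^2}{\gamma^2f}.
$$
Any product of $f$ such numbers thus has modulus at most the constant $G=\exp(2A^2h_0^2\omega_0^2/\gamma^2)$.

Given $(W,E,q)$, find the cell $\mathcal C$ containing $q$. Draw $\ell=\lceil\ln^2n\rceil$ independent queries from $\mu(\cdot\mid\mathcal C)$, independently of $\Gamma$. Let $Q_1,\dots,Q_\ell$ be their sets of tokens at the positions in $T$, and put
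$$
\hat\varphi_j(\omega)=\frac1\ell\sum_{a=1}^\ell\ \prod_{i\in Q_a}g_{j,i}. \tag{6}
$$
*Flag* document $j$ if $|\hat\varphi_j(\omega)|\ge\delta/2$ for some $\omega\in\mathcal F$. Let $\mathcal L$ be the set of flagged documents. If $q$ has no cell, or more than $M$ documents are flagged, let $\mathcal L$ be empty.

This is a $\gamma$-assisted list, where $\Omega$ consists of $E$, $\Gamma$ and the sampling randomness.

*Step 4: Dominant winners are flagged.* Condition on $(X,E,q)$. By property 3 of the cells, two given sets $Q_a$ and $Q_b$ intersect with probability at most $L^2n^{-c_1}$. Hence all $\ell$ sets are disjoint w.h.p.

Each summand in (6) has mean $\varphi_j(\omega)$. For disjoint sets, the expectation over $\Gamma$ of a product of two summands factorizes. Therefore
$$
\mathbb E|\hat\varphi_j(\omega)-\varphi_j(\omega)|^2\le G^2/\ell+2G^2L^2n^{-c_1}\to0.
$$
By Step 2, a dominant winner is flagged with probability $1-o(1)$, uniformly in the conditioning.

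*Step 5: Few documents are flagged.* The sets $Q_a$ depend on $X$ through $W$, so we prove a bound that holds for all choices at once.

Fix $f\ge f_n$ and disjoint $f$-sets $Q_1,\dots,Q_\ell$, and regard $(X,\Gamma)$ as random. The products in (6) are independent over all pairs $(j,a)$.

For $|v|\le1/(2A)$, condition (A3) gives
$$
|\mathbb Ee^{\mathrm ivX_{1,i}}|^2=\mathbb E\cos\big(v(X_{1,i}-X_{2,i})\big)\le1-\frac{v^2}{2A^4}.
$$
Since $f_n\to\infty$, we may take $v=\omega/\sqrt f$. The mean of each product then has modulus at most $\exp(-\omega^2/(4A^4))\le\delta/4$.

Apply Hoeffding's inequality to the real and imaginary parts. Each document is flagged with probability at most $4h_0e^{-c\ell}$, independently of the others. More than $M$ documents are therefore flagged with probability at most
$$
(4nh_0e^{-c\ell})^M\le e^{-c\ell M/2}.
$$
There are at most $L\exp(AL\ell\ln n)$ choices of $f$ and of the sets. Since $M\ge L\ln^2n$, the union bound tends to zero.

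Hence w.h.p. no disjoint choice flags more than $M$ documents. Together with Steps 1 and 4, this proves the lemma. ∎

## Appendix E: Proof of Lemma 5

Let $\kappa=1/\ln n$. Given $V$, define
$$
\mathcal A_j=\{q:j\in\mathcal L\},\qquad \mathcal G(x)=\{q:Y_x(q)\ge\ln n-u\}.
$$
The list size gives $\sum_j\mu(\mathcal A_j)\le M$.

Call a row $x$ *balanced* if $\sum_i\pi_ie^{y_i(x)}\le1+1/L$. For a random row, this sum has mean one and variance $O(n^{-1/A})$. Thus each $X_j$ is balanced with probability $1-o(1)$.

*Step 1: Learned documents.* Call $j$ *learned* if $X_j$ is balanced and
$$
\mu(\mathcal A_j)\le\frac{M}{\kappa n},\qquad \mu\big(\mathcal A_j\cap\mathcal G(X_j)\big)\ge\frac\kappa n. \tag{7}
$$
Let $b$ be the expected fraction of learned documents. Since $q$ is independent of $(X,V)$,
$$
\Pr(q\text{ regular},\ k\in\mathcal L)\le\mathbb E\sum_j\min\big\{p_j,\ \mu(\mathcal A_j\cap\mathcal G(X_j))\big\}.
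$$
By Lemma 2, replacing $p_j$ by $1/n$ costs $o(1)$. Unbalanced rows then contribute $o(1)$. At most $\kappa n$ rows violate the first inequality in (7). Each row that violates the second contributes at most $\kappa/n$. Hence
$$
\Pr(q\text{ regular},\ k\in\mathcal L)\le b+o(1). \tag{8}
$$

*Step 2: A learned document is almost determined.* Define
$$
d(x,x')=\sum_i\pi_i\mathbf 1\{x_i\ne x_i'\}.
$$
If $x_i\ne x_i'$, then $|y_i(x)-y_i(x')|\ge\lambda/A$. For balanced rows $x$ and $x'$, it follows that
$$
\sum_i\pi_ie^{(y_i(x)+y_i(x'))/2}\le1+\frac1L-\frac12\sum_i\pi_i\big(e^{y_i(x)/2}-e^{y_i(x')/2}\big)^2\le1+\frac1L-c\lambda^2d(x,x').
$$
Apply Markov's inequality to $e^{(Y_x+Y_{x'})/2}$ under $\mu$, and use (2). This gives
$$
\mu\big(\mathcal G(x)\cap\mathcal G(x')\big)\le e^{u+1}\,n^{-1-c\,d(x,x')}. \tag{9}
$$

Put $m=\lceil4M/\kappa^2\rceil$ and $\Delta=C_1\ln L/\ln n$. The numbers $m$, $e^u$ and $1/\kappa$ are all $L^{O(1)}$. For a large enough constant $C_1$, the right side of (9) is therefore at most $\kappa/(mn)$ whenever $d(x,x')>\Delta$.

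Let $\mathcal A$ be any set of queries with $\mu(\mathcal A)\le M/(\kappa n)$. Call a balanced row $x$ *compatible* with $\mathcal A$ if $\mu(\mathcal A\cap\mathcal G(x))\ge\kappa/n$. Suppose that $m$ compatible rows had pairwise distances above $\Delta$. The second Bonferroni inequality would give
$$
\mu(\mathcal A)\ge\frac{m\kappa}n-\frac{m^2}2\cdot\frac\kappa{mn}\ge\frac{2M}{\kappa n},
$$
which is a contradiction.

A maximal separated family of compatible rows thus has fewer than $m$ members, and every compatible row is within $\Delta$ of one of them. Fix such a family for each $\mathcal A$.

Set $I_j=0$ if $j$ is not learned. Otherwise, let $I_j\in[m]$ index a member $\hat X_j$ of the family of $\mathcal A_j$ with $d(X_j,\hat X_j)\le\Delta$. The pair $(V,I_j)$ determines whether $j$ is learned and, if it is, determines $\hat X_j$.

*Step 3: Counting entropy.* Define the deterministic quantities
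$$
d_i=\frac1n\sum_j\Pr(j\text{ learned},\ X_{j,i}\ne\hat X_{j,i}),\qquad \xi=\frac\Delta\eta,\qquad U=\{i:d_i\le\xi\}.
$$
The hypothesis on $\eta$ gives $\xi\to0$. Since $\sum_i\pi_id_i\le\Delta$, we have $\pi(U)\ge1-\eta$. Consequently,
$$
H_U:=\sum_{i\in U}H_i\ge H^{(\eta)},\qquad H_U=\Theta(|U|),\qquad |U|\ge n^{1/A}/2.
$$

Let $X^\circ$ consist of the entries $X_{j,i}$ with $i\in U$ and $(j,i)\notin\Gamma$. By independence, $H(X^\circ\mid X_\Gamma,\Omega)=(1-\gamma)nH_U$. Therefore
$$
H(X^\circ\mid V,I_1,\dots,I_n)\ge(1-\gamma)nH_U-s-n\ln(m+1). \tag{10}
$$

We bound the left side from above by the cross-entropy of a product distribution. In a learned row, assign to entry $i$ the law that equals $\hat X_{j,i}$ with probability $1-\xi$ and is drawn from $F_i$ otherwise. By the definition of $U$, the learned rows contribute at most
$$
n|U|\big(-\ln(1-\xi)+\xi\ln(A/\xi)\big)=o(nH_U).
$$

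In any other row, use $F_i$ itself. The cost of such a row is
$$
\sum_{i\in U}\mathbf 1\{(j,i)\notin\Gamma\}\ln\frac1{F_i(X_{j,i})}.
$$
Unconditionally, this sum has mean $(1-\gamma)H_U$ and standard deviation $O(\sqrt{|U|})$. Its expectation on the event that $j$ is not learned is therefore at most
$$
(1-\gamma)H_U\Pr(j\text{ not learned})+O(\sqrt{|U|}).
$$
Summing over the rows gives
$$
H(X^\circ\mid V,I_1,\dots,I_n)\le(1-b)(1-\gamma)nH_U+o(nH_U). \tag{11}
$$

Since $\ln(m+1)=o(H_U)$, inequalities (10) and (11) yield
$$
b\le\frac{s}{(1-\gamma)nH_U}+o(1).
$$
Combining this with (8) and $H_U\ge H^{(\eta)}$ completes the proof. ∎
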